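# SHARP WORST-CASE BOUNDS ON THE SUPERLINEAR SPEEDUP OF PARALLEL GPSOR FOR THE POSITIVE DEFINITE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Parallel gradient projection successive overrelaxation (GPSOR) has been observed to need fewer iterations on two processors than on one. We determine how large this effect can be for symmetric positive definite linear complementarity problems, with the usual diagonal scaling. We construct matrices of order $n$ on which two processors always reach relative accuracy $\epsilon$ in $O(n\log(1/\epsilon))$ iterations. One processor needs $\Omega(n^2\log(1/\epsilon))$ iterations from a worst-case start, for every fixed ordering of the variables and every fixed relaxation factor in $(0,2)$. For $p$ blocks of $m$ variables, with both relaxation factors optimized, we show that partitioning improves the guaranteed decrease per iteration by a factor $O(m\log p)$. For a given ordering this bound is attained whenever $m$ exceeds a constant multiple of $\log^2p$.

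**Key Words:** Parallel algorithms, SOR, superlinear speedup, lower bounds, linear complementarity problem

**Abbreviated Title:** Superlinear Speedup of Parallel SOR.

## 1. INTRODUCTION

This paper compares serial and parallel successive overrelaxation (SOR) for the linear complementarity problem (LCP)

$$Mz+q\ge0,\quad z\ge0,\quad z^T(Mz+q)=0,$$

where $M\in\mathbb R^{n\times n}$ is symmetric and positive definite. In the GPSOR algorithm of [Mangasarian & De Leone86], each processor makes an SOR sweep over its own block of variables, and an exact line search follows. The ASOR algorithm of [Thompson87] allows several sweeps before the line search.

Thompson, following Mangasarian and De Leone, reports problems on which two processors are more than twice as fast as one. Partitioning changes the substitution operator, and the iteration count can drop. She points out that simulating the two processors then gives a better serial algorithm. We ask how much better it can be, and whether ordinary serial SOR can recover the loss through a better ordering or relaxation factor $\omega$.

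The closest earlier results concern blocks of one variable, where the parallel method is a gradient method. Sun and Ye, [Sun & Ye21], give a matrix on which Gauss–Seidel is slower than gradient descent by a factor of order $n$ in every fixed ordering. Their lower bound is for $\omega=1$ without a line search. Oswald, [Oswald94], shows that suitably relaxed SOR loses at most a factor of order $\log n$ against the gradient method, and gives examples with logarithmic loss. Oswald and Zhou, [Oswald & Zhou17], remove the logarithm by reordering. Thus, for linear systems and blocks of one variable, tuned serial SOR matches the gradient method's rate up to a constant. Larger blocks occur in the hybrid smoothers of multigrid, [Yang04], but we know of no earlier sharp bound on the gain from them.

We show that larger blocks behave differently. A single cut into two halves can gain a factor of order $n$ over serial GPSOR in every fixed ordering and with every fixed $\omega$. We also prove a matching upper bound and find the sharp dependence on the number of processors. Our lower bounds hold along entire runs. Our upper bounds compare the decrease per iteration that the two algorithms guarantee over all $q$ and all starting points.

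Section 2 recalls the algorithm and defines this guarantee. Section 3 proves the upper bounds. The two-processor example, our main result, is in Section 4. Section 5 treats $p$ processors.

Our notation is as follows. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|x\|_X=(x^*Xx)^{1/2}$. We write $X\preceq Y$ when $Y-X$ is positive semidefinite. The vector of ones is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T$. The letters $c$ and $C$ denote positive absolute constants, which may differ between occurrences. We make no attempt to optimize constants.

## 2. THE PARALLEL GPSOR ALGORITHM

The solution $\bar z$ of the LCP minimizes $f(z)=\frac12z^TMz+q^Tz$ over $z\ge0$. Put $F(z)=f(z)-f(\bar z)$.

Partition $\{1,\dots,n\}$ into $p$ consecutive blocks. Let $D$ be the diagonal part of $M$ and $M_b$ its block diagonal part. The substitution operator $K$ is the strictly lower triangular part of $M_b$. We use the scaling $E=D^{-1}$ of Corollary 4.1 in [Thompson87].

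**Algorithm 2.1** Fix $\omega\in(0,2)$ and $z^0\ge0$. Repeat the following steps.

**Direction Generation** Compute $d^i$, one component after another within each block, from

$$z^i+d^i=\big(z^i-\omega D^{-1}(Mz^i+q+Kd^i)\big)_+.\tag{2.1}$$

**Stepsize Generation** Set $z^{i+1}=z^i+\lambda^id^i$, where $\lambda^i$ minimizes $f(z^i+\lambda d^i)$ subject to $z^i+\lambda d^i\ge0$.

The *serial algorithm* is the case $p=1$. To run it in another ordering, apply it to a symmetric permutation of the problem.

Define $N_p(\omega)$ as the least $N\ge1$ such that

$$F(z^1)\le(1-1/N)F(z^0)\quad\text{for all }q\text{ and all }z^0\ge0.$$

Thus $\lceil N_p(\omega)\ln(1/\epsilon)\rceil$ iterations always give $F(z^i)\le\epsilon F(z^0)$.

Put $\tau=2/\omega-1>0$, and split $B=\omega^{-1}D+K$ into its symmetric and skew parts:

$$B=S+A,\qquad S=\tfrac12(M_b+\tau D),\qquad A=\tfrac12(K-K^T).$$

With superscripts dropped, (2.1) is equivalent to

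$$w:=Mz+q+Bd\ge0,\qquad z+d\ge0,\qquad w^T(z+d)=0.\tag{2.2}$$

We need a block form of a known estimate, see [Kwapień & Pełczyński70] and [Oswald94].

**Lemma 2.1.** *(Triangular Truncation) Let $X$ be Hermitian positive semidefinite, with rows and columns partitioned alike into $k$ blocks. Its strictly block lower triangular part has norm at most $\frac12\lceil\log_2k\rceil\|X\|$.*

**Proof :** The case $k=1$ is trivial. Otherwise divide the blocks into two consecutive groups of at most $\lceil k/2\rceil$ blocks. The lower off-diagonal corner is a submatrix of $X-\frac12\|X\|I$, so its norm is at most $\frac12\|X\|$. What remains is a direct sum of two truncations, to which induction applies. ∎

## 3. UPPER BOUNDS ON THE SPEEDUP

Define

$$\Lambda=\max_{x\ne0}\frac{\|x\|_M^2}{\|x\|_S^2},\qquad R=\max_{x\ne0}\frac{\|Bx\|_{M^{-1}}^2}{\|x\|_S^2}=\|M^{-1/2}BS^{-1/2}\|^2.$$

By transposition, $R$ is the least number such that

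$$BS^{-1}B^T=S+A^TS^{-1}A\preceq RM.\tag{3.1}$$

For a direct sum, $\Lambda$ and $R$ are the maxima of their values on the summands.

These two numbers control $N_p$. The lower estimate below is a rough form of the min-max theorem of [Gustafson68]. For sharp estimates on serial sweeps without a line search, see [Xu & Zikatanov02] and, with constraints, [arXiv:2612.49630].

**Theorem 3.1.** *(Guaranteed Decrease)*

$$\Lambda R/9\le N_p(\omega)\le\max\{1,\Lambda\}\max\{2,R\}.$$

**Proof :** Let $g=Mz+q$ and $h=\bar z-z$. By (2.2),

$$\delta:=-g^Td=\|d\|_S^2+w^Tz,$$

and both terms are nonnegative. Since $w^T\bar z\ge0$,

$$F(z)=-w^Th+h^TBd-\tfrac12\|h\|_M^2\le w^Tz+\tfrac12\|Bd\|_{M^{-1}}^2\le\max\{1,R/2\}\,\delta.$$

The step $\lambda=1/\max\{1,\Lambda\}$ is feasible. It decreases $f$ by $\lambda\delta-\frac12\lambda^2\|d\|_M^2\ge\lambda\delta/2$. This proves the upper estimate.

For the lower estimate write $N=N_p(\omega)$. Given any $d\ne0$, take $z$ with large positive entries and $q=-Bd-Mz$. Then $d$ is the direction at $z$, the solution is $z+M^{-1}Bd$, and the line search is unconstrained. We have $F(z)=\frac12\|Bd\|_{M^{-1}}^2$, and the decrease is $\|d\|_S^4/(2\|d\|_M^2)$. Hence

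$$\|Bd\|_{M^{-1}}\le\sqrt N\,\|d\|_S^2/\|d\|_M.\tag{3.2}$$

Let $u$ and $x$ attain the maxima defining $\Lambda$ and $R$, with $\|u\|_S=\|x\|_S=1$ and $\beta:=u^TSx\ge0$. Since $Mu=\Lambda Su$,

$$\|u+x\|_M\ge\frac{u^TM(u+x)}{\|u\|_M}=\sqrt\Lambda(1+\beta),\qquad\|u+x\|_S^2=2(1+\beta).$$

Applying (3.2) to $u+x$ and to $u$ gives

$$\sqrt R\le\|B(u+x)\|_{M^{-1}}+\|Bu\|_{M^{-1}}\le3\sqrt{N/\Lambda}.\qquad∎$$

**Theorem 3.2.** *(Limits on the Speedup) Let $M$ be symmetric positive definite, partitioned into $p\ge2$ blocks of at most $m$ variables. Put $t=\lceil\log_2p\rceil$.*

*(a) For every $\omega\in(0,2)$ there is $\omega'\in(0,1]$ with $N_1(\omega')\le108\,mt\,N_p(\omega)$.*

*(b) For every $\omega\in[1,2)$ we have $N_1(\omega)\le729\,t^2N_p(\omega)^2$.*

**Proof :** Diagonal scaling changes none of these quantities, so assume $D=I$. The subscript 1 marks the serial algorithm, and unmarked quantities belong to the parallel one.

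A coordinate vector shows that $\Lambda\ge\omega$. From $S\preceq RM\preceq\Lambda RS$ we get $\Lambda R\ge1$. Since $M\preceq2S_1$, Theorem 3.1 gives

$$N_1\le2\max\{2,R_1\}.\tag{3.3}$$

Let $L$ be the strictly block lower triangular part of $M$. As $S$ is block diagonal, Lemma 2.1 applied to $S^{-1/2}MS^{-1/2}$ gives

$$\|S^{-1/2}LS^{-1/2}\|\le t\Lambda/2.\tag{3.4}$$

(a) We have $A_1=A+A'$ with $A'=\frac12(L-L^T)$. We claim that for all $y$,

$$\|y\|^2\le m\omega R\|y\|_M^2,\qquad\|Ay\|^2\le m\Lambda R\|y\|_M^2,\qquad\|A'y\|^2\le\frac{mt^2\Lambda^2R}{4\omega}\|y\|_M^2.\tag{3.5}$$

Inverting (3.1) gives $M^{-1}\preceq R\cdot\frac12(B^{-1}+B^{-T})$. The matrix $\frac12(B^{-1}+B^{-T})$ is positive definite and block diagonal, with diagonal entries $\omega$. Each block has trace at most $m\omega$, which proves the first inequality.

For the second, let $\ell=\|M_b\|\le m$. A top eigenvector of $M_b$ supported in one block shows that $\Lambda\ge2\ell/(\ell+\tau)$.

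- If $\tau\le\ell$, then $\Lambda\ge1$ and $\|S\|\le m$. Hence $A^TA\preceq mA^TS^{-1}A\preceq m\Lambda RM$.
- If $\tau>\ell$, then $\Lambda\ge\ell/\tau$ and $I\preceq(2/\tau)S\preceq(2R/\tau)M$. Each block of $M_b$ has squared Frobenius norm at most $m\ell$, so $\|A\|^2\le m\ell/4$. Again $A^TA\preceq m\Lambda RM$.

The third inequality follows from (3.4), the trace bound $\|S\|\le m/\omega$, and $S\preceq RM$.

Now choose $\sigma=t\Lambda/\omega\ge1$ and $\omega'=2/(1+\sigma)$, so that $S_1=\frac12(M+\sigma I)$. By (3.5),

$$\begin{aligned}y^T(S_1+A_1^TS_1^{-1}A_1)y&\le\tfrac12\|y\|_M^2+\tfrac\sigma2\|y\|^2+\tfrac4\sigma\big(\|Ay\|^2+\|A'y\|^2\big)\\&\le\big(\tfrac12+m\Lambda R(\tfrac t2+4+t)\big)\|y\|_M^2.\end{aligned}$$

Thus $R_1\le6mt\Lambda R$. Apply (3.3) and $\Lambda R\le9N_p(\omega)$.

(b) Here $B_1=B+L$ and $\Lambda\ge1$. Since $\|S^{1/2}M^{-1/2}\|\le\sqrt R$, the definition of $R$ and (3.4) give

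$$\|M^{-1/2}B_1M^{-1/2}\|\le R+t\Lambda R/2\le\tfrac32t\Lambda R.$$

As $M\preceq2S_1$, it follows that $R_1\le\frac92(t\Lambda R)^2$. Conclude as in (a). ∎

## 4. AN EXAMPLE FOR TWO PROCESSORS

We begin with two ways of producing slow serial runs. Take $q=-M\mathbf 1$, so that $\bar z=\mathbf 1$ and $F(z)=\frac12\|z-\bar z\|_M^2$. Let $U$ be an open $\|\cdot\|_M$-ball about $\bar z$ contained in the positive orthant.

Neither an unprojected serial coordinate update nor an unconstrained line search increases $f$. A serial run started in $U$ therefore stays in $U$, and no constraint acts. Its errors $e^i=z^i-\bar z$ satisfy

$$e^{i+1}=(I-\lambda^iT)e^i,\qquad T=B^{-1}M.$$

For $N\ge1$, call the serial algorithm *$N$-slow* if some $z^0\in U\setminus\{\bar z\}$ gives

$$F(z^i)\ge\tfrac12(1-1/N)^iF(z^0)\quad\text{for all }i.\tag{4.1}$$

Such a run needs at least $(N-1)\ln(1/(2\epsilon))$ iterations to reach relative accuracy $\epsilon$. Letting $i\to\infty$ also shows that $N_1(\omega)\ge N$.

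Call a nonzero real $T$-invariant subspace a *$\mu$-mode* if $\|(I-\lambda T)e\|_M=|1-\lambda\mu|\,\|e\|_M$ for all its vectors $e$ and all real $\lambda$. A real eigenvector spans a mode. Part (b) below adapts the classical zigzag of steepest descent, [Akaike59].

**Lemma 4.1.** *(Slow Runs) Let $N\ge1$. The serial algorithm is $N$-slow in each of the following cases.*

*(a) $T$ has an eigenvalue $\mu$ with $(\operatorname{Re}\mu/|\mu|)^2\le1/N$.*

*(b) There are a $\mu_1$-mode and a $\mu_2$-mode, $M$-orthogonal to each other, with $\mu_2>0$ and $0<4\operatorname{Re}\mu_1/\mu_2\le1/N$.*

**Proof :** (a) Let $\phi^*T=\mu\phi^*$ with $\|\phi\|_{M^{-1}}=1$. Each iteration multiplies $\phi^*e$ by $1-\lambda^i\mu$, and

$$\min_{\lambda\in\mathbb R}|1-\lambda\mu|^2=1-(\operatorname{Re}\mu/|\mu|)^2.$$

Hence

$$\|e^i\|_M^2\ge|\phi^*e^i|^2\ge(1-1/N)^i|\phi^*e^0|^2.\tag{4.2}$$

One of $\operatorname{Re}\phi$ and $\operatorname{Im}\phi$, call it $a$, has $\|a\|_{M^{-1}}^2\ge\frac12$. Take $e^0$ to be a small multiple of $M^{-1}a$. Then $|\phi^*e^0|^2\ge\frac12\|e^0\|_M^2$.

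(b) Put $\psi_j(\lambda)=|1-\lambda\mu_j|^2$. Let $\bar\lambda$ minimize $\max\{\psi_1,\psi_2\}$, with value $\rho\le1$. By convexity there are weights $\theta_j\ge0$ summing to one, positive only where $\psi_j(\bar\lambda)=\rho$, such that $\sum_j\theta_j\psi_j'(\bar\lambda)=0$.

Divide $\|e^0\|_M^2$ between the two modes in the proportions $\theta_1,\theta_2$. The line search selects $\bar\lambda$, multiplies $F$ by $\rho$, and preserves the proportions. Thus $F(z^i)=\rho^iF(z^0)$. From $\psi_2(\bar\lambda)\le1$ we get $0\le\bar\lambda\le2/\mu_2$. Therefore $\rho\ge\psi_1(\bar\lambda)\ge1-4\operatorname{Re}\mu_1/\mu_2$. ∎

The next lemma supplies nearly imaginary eigenvalues. Its proof uses the Schur form argument of [Kahan73].

**Lemma 4.2.** *(A Nearly Imaginary Eigenvalue) Consider the serial algorithm for a symmetric matrix $G\succeq I$ of order $r\ge2$ with diagonal entries at most 3. Suppose that nonzero real vectors $a,b$ satisfy*

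$$|a^TAb|\ge\alpha\|a\|_G\|b\|_G,\qquad\alpha\ge6\lceil\log_2r\rceil/\omega.$$

*Then $T$ has a nonreal eigenvalue $\mu$ with*

$$|\mu|\le2/\alpha,\qquad\tfrac12|\mu|^2\le\operatorname{Re}\mu\le(3/\omega)|\mu|^2.\tag{4.3}$$

**Proof :** The matrix $H=G^{-1/2}BG^{-1/2}$ is similar to $T^{-1}$. Its Hermitian part $X=\frac12(I+\tau G^{-1/2}DG^{-1/2})$ satisfies $\frac12I\preceq X\preceq(3/\omega)I$. Hence every eigenvalue $\nu_j$ of $H$ has real part in $[\frac12,3/\omega]$.

The skew part of $H$ has norm at least $\alpha$. Choose a unitary basis in which $H$ is lower triangular, and let $X_L$ be the strictly lower triangular part of $X$ in that basis. The skew part of $H$ is then

$$\sqrt{-1}\,\operatorname{diag}(\operatorname{Im}\nu_j)+X_L-X_L^*.$$

By Lemma 2.1, $\alpha\le\max_j|\operatorname{Im}\nu_j|+3\lceil\log_2r\rceil/\omega$. So some $\nu_j$ has $|\operatorname{Im}\nu_j|\ge\alpha/2$. Take $\mu=1/\nu_j$. ∎

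Our examples use two matrices of order $m$,

$$Q_{ij}=\frac{m+1-\max\{i,j\}}m,\qquad P=\operatorname{tridiag}(-1,2,-1).$$

If $s_i=x_1+\dots+x_i$, then $x^TQx=\|s\|^2/m$. A sweep over $J$ accumulates exactly these partial sums, so adding a multiple of $Q$ to a block keeps them under control.

**Lemma 4.3.** *(Blocks Containing $Q$) Suppose that $G\succeq I$ and that every diagonal block of $G$ has the form $I+aJ+bQ$, with $0\le a\le1$ and $1/64\le b\le2$. Then $R\le1154m$ for every $\omega\in[1,2)$.*

**Proof :** On one block $X=I+aJ+bQ$ we have

$$Bx=\big(I+(\omega^{-1}-1)D\big)x+as+b\operatorname{diag}(Q)s.$$

The entries of $D$ are at most 4, so $\|Bx\|\le\|x\|+3\|s\|$. Also $x^TXx\ge\|x\|^2+\|s\|^2/(64m)$. By the Cauchy–Schwarz inequality,

$$\|Bx\|^2\le(1+576m)x^TXx\le1154m\|x\|_S^2.$$

Sum over the blocks and use $G^{-1}\preceq I$. ∎

**Lemma 4.4.** *(The Matrix $P$) Treat $P$ as a single block.*

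*(a) In the natural ordering with $\omega=2m/(m+1)$, we have $R\le4m$.*

*(b) In every ordering with $\omega\le\frac12$, $T$ has a real eigenvalue in $(0,\pi^2\omega/m^2]$.*

**Proof :** The least eigenvalue of $P$ is $4\sin^2(\pi/(2m+2))$, which lies in $[1/m^2,\pi^2/m^2]$.

(a) Let $Z$ be the lower shift matrix. Then $B=I-Z+I/m$ and $S\succeq I/m$. Since $(I-Z)(I-Z)^T\preceq P$ and $\|P^{-1/2}\|\le m$, we get $\|Bx\|_{P^{-1}}\le2\|x\|\le2\sqrt m\|x\|_S$.

(b) Entrywise, $P^{-1}\ge0$ and $B-P\ge I/\omega$. Hence $T^{-1}=I+P^{-1}(B-P)\ge P^{-1}/\omega$ entrywise. Its Perron root is therefore at least $m^2/(\pi^2\omega)$. ∎

Now put $\gamma=1/8$ and

$$G=\begin{bmatrix}I+J+\gamma^2Q&-\gamma Q\\-\gamma Q&I+Q\end{bmatrix}.$$

Its quadratic form at $(x,y)$ is

$$\|x\|^2+\|y\|^2+(\mathbf 1^Tx)^2+\|\gamma x-y\|_Q^2.\tag{4.4}$$

Each of two processors sees a block containing $Q$. A single processor works with the whole form, in which the $Q$ term vanishes along $y=\gamma x$.

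**Theorem 4.5.** *(Two Processors Against Every Ordering) Let $M=G$, where $m$ is a sufficiently large multiple of 4.*

*(a) With two equal blocks, $N_2(\omega)\le4616m$ for every $\omega\in[1,2)$.*

*(b) For every ordering and every $\omega\in[\frac12,2)$, the serial algorithm is $(m/286)^2$-slow. Suppose that, as in ASOR, it may make between one and $k\le m/286$ sweeps before each line search. Then under every rule for choosing the number of sweeps it is $(m/(286k))^2$-slow.*

*(c) For almost every $z^0\in U$, the bounds (4.1) in (b) hold for all these orderings and values of $\omega$ simultaneously, with $\frac12$ replaced by a positive number depending on $z^0$, $\omega$ and the ordering.*

**Proof :** (a) By (4.4), $G\succeq I$. With two blocks, $M\preceq2M_b\preceq4S$, so $\Lambda\le4$. Apply Lemma 4.3 and Theorem 3.1.

(b) Fix an ordering of all $2m$ variables. Divide the variables $1,\dots,m$ into four equal groups, consecutive in the induced ordering. Let $u,v\in\mathbb R^m$ be constant on these groups, with values

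$$(1,1,-1,-1)\quad\text{and}\quad(1,-1,-1,1)$$

respectively. Put $a=(u,\gamma u)$ and $b=(v,\gamma v)$. By (4.4), $\|a\|_G^2=\|b\|_G^2=65m/64$.

For $i\ne j$, the entry $A_{ij}$ is $\frac12G_{ij}$ if $j$ precedes $i$, and $-\frac12G_{ij}$ otherwise. Consider the contribution of $J$ to $a^TAb$. Terms within a group cancel. The pairs of groups $(2,1),(3,1),(4,1),(3,2),(4,2),(4,3)$, together with their transposes, give

$$\tfrac12(m/4)^2(2+0-2+2+0+2)=m^2/8.$$

The four multiples of $Q$ contribute at most $4m^2$ terms, each of modulus at most $\gamma^2/2$. Their total has modulus at most $m^2/32$. Thus

$$|a^TAb|\ge\tfrac3{32}m^2\ge\tfrac m{11}\|a\|_G\|b\|_G.$$

For large $m$, Lemma 4.2 gives a nonreal eigenvalue $\mu$ with

$$|\mu|\le22/m,\qquad\tfrac12|\mu|^2\le\operatorname{Re}\mu\le6|\mu|^2.\tag{4.5}$$

An iteration with $j\le k$ sweeps replaces $T$ by $I-(I-T)^j$. The left eigenvector $\phi$ is unchanged, and its eigenvalue becomes $\eta=\mu\sum_{l=0}^{j-1}(1-\mu)^l$. By (4.5), $|1-\mu|\le1$, so $|\eta-j\mu|\le j^2|\mu|^2/2$. Since $j|\mu|\le1$,

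$$\frac{|\operatorname{Re}\eta|}{|\eta|}\le\frac{j|\mu|^2(6+j/2)}{j|\mu|/2}\le13k|\mu|\le\frac{286k}m.$$

Hence (4.2) holds with $N=(m/(286k))^2$. Choose $e^0$ as in Lemma 4.1(a).

(c) By (4.2) it suffices that $\phi^*e^0\ne0$. Fix an ordering. Consider the pairs $(\omega,e)\in[\frac12,2)\times\mathbb R^{2m}$ such that $\phi^*e=0$ for every left eigenvector with a nonreal eigenvalue satisfying (4.5). They form a semialgebraic set.

The real and imaginary parts of such an eigenvector are linearly independent. So for each $\omega$ the fibre has dimension at most $2m-2$. The set, and hence its projection on $\mathbb R^{2m}$, has dimension at most $2m-1$. This projection has measure zero, and there are finitely many orderings. ∎

The proofs of (b) and (c) apply to any stepsizes that do not increase $f$, including the unit step of ordinary SOR. To cover small $\omega$ as well, we add the summand $P$.

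**Theorem 4.6.** *(Every Ordering and Every Relaxation Factor) Let $m$ be a sufficiently large multiple of 4. Let $M=\operatorname{diag}(P,G,I_m)$, of order $n=4m$, be divided into two equal consecutive blocks. Then*

$$N_2\big(2m/(m+1)\big)\le1154\,n,$$

*whereas the serial Algorithm 2.1 is $cn^2$-slow for every ordering and every $\omega\in(0,2)$.*

**Proof :** Again $\Lambda\le4$. The identity summand has $R=1/\omega\le1$. Lemmas 4.3 and 4.4(a) therefore give $R\le1154m$, and Theorem 3.1 proves the first claim.

In any serial ordering, $T$ is the direct sum of the corresponding matrices for the three summands. If $\omega\ge\frac12$, apply Lemma 4.1(a) to the eigenvalue (4.5). If $\omega<\frac12$, apply Lemma 4.1(b) with $\mu_1$ from Lemma 4.4(b) and $\mu_2=\omega$ from the identity summand. In that case $4\mu_1/\mu_2\le4\pi^2/m^2$. ∎

For $p=2$, both parts of Theorem 3.2 are thus sharp up to constants, even if the serial algorithm may reorder the variables.

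## 5. AN EXAMPLE FOR $p$ PROCESSORS

We now show that the logarithmic factors in Theorem 3.2 are also needed. In this section the serial algorithm uses the given ordering. For symmetric $X$, let $A(X)$ be the matrix with entries $\frac12\operatorname{sgn}(j-l)X_{jl}$.

**Lemma 5.1.** *(A Coupling Matrix) For every sufficiently large even $p$ there are a symmetric $p\times p$ matrix $Y$ and unit vectors $u,v$ such that*

$$0\preceq Y\preceq2I,\qquad Y_{jj}\ge\tfrac12,\qquad Yu=Yv=0,\qquad|u^TA(Y)v|\ge\tfrac1{10}\ln p.$$

**Proof :** Let $X$ have diagonal entries $3/2$ and off-diagonal entries

$$X_{jl}=\frac{\sin(\pi(j-l)/2)}{\pi(j-l)}.$$

This is a Toeplitz matrix whose symbol equals 2 on $[-\pi/2,\pi/2]$ and 1 on the rest of the circle. Hence $I\preceq X\preceq2I$.

The vectors with entries $u_j=\sqrt{2/p}\cos(\pi j/2)$ and $v_j=\sqrt{2/p}\sin(\pi j/2)$ are orthonormal. Since $u_jv_l-u_lv_j=-(2/p)\sin(\pi(j-l)/2)$,

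$$|u^TA(X)v|=\frac1{\pi p}\sum_{\substack{0<h<p\\h\text{ odd}}}\frac{p-h}h\ge\frac{\ln p-1}{2\pi}.$$

Put $\Pi=I-uu^T-vv^T$ and $Y=\Pi X\Pi$. Then $\Pi\preceq Y\preceq2I$, so $Y_{jj}\ge1-2/p$. The difference $X-Y$ has rank at most 4 and norm at most 2. Hence $\|A(X)-A(Y)\|\le\frac12\|X-Y\|_F\le2$, and the last claim follows for large $p$. ∎

**Lemma 5.2.** *(A Large Real Eigenvalue) Let $W=I+J$ have order $k\ge3$, and let $\omega\le\frac12$. The serial matrix $T$ for $W$ has a real eigenvalue at least $\frac13\min\{1,k\omega\}$.*

**Proof :** Put $\mu_0=1-(1-\omega/2)^k$. Then $\mu_0\ge\omega$, and $\mu_0\ge1-e^{-k\omega/2}\ge\frac13\min\{1,k\omega\}$.

For $\mu\in[\mu_0,1]$ put $\beta=2\mu/\omega-1$ and $r=1-\mu/\beta$. Then $0<r<1-\omega/2$. So the continuous map $\mu\mapsto1-r^k$ sends $[\mu_0,1]$ into itself and has a fixed point. At that point the vector with entries $x_j=r^{j-1}$ satisfies

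$$\beta x_j+\mu\sum_{l<j}x_l=\beta=\sum_{l=1}^kx_l\qquad(j=1,\dots,k).$$

These equations say that $Wx=\mu Bx$. ∎

**Theorem 5.3.** *(Sharpness for $p$ Processors) Let $p\ge2$ and $m\ge C\ln^2p$. There is a symmetric positive definite matrix, with $p$ blocks of $3m$ variables, that has the following properties.*

*(a) $N_p(\omega_0)\le Cm$ for some $\omega_0\in[1,2)$.*

*(b) In the given ordering, the serial algorithm is $cm^2\ln^2p$-slow for every $\omega\in[\frac12,2)$, and $cm^2\ln p$-slow for every $\omega\in(0,2)$.*

**Proof :** Adding identity summands preserves all our estimates. For bounded $p$, use Theorem 4.6, with $m$ rounded down to a multiple of 4, and pad with such summands. For large odd $p$, add an identity block to the example for $p-1$. So let $p$ be large and even.

Put $G'=I+Y\otimes Q$, with $Y$ from Lemma 5.1, and let $W=I+J$ have order $k=\lceil\ln p\rceil$. Take the direct sum of two copies of $G'$, one copy of $P$ and one copy of $W$. Processor $j$ receives the $j$th group of $m$ variables from each copy of $G'$. Processor 1 also receives $P$, and processor 2 receives $W$. Fill the blocks with identity summands, and keep every summand in its natural order.

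(a) Take $\omega_0=2m/(m+1)$. Since $Y\preceq4\operatorname{diag}(Y)$, the summand $G'$ has $\Lambda\le8$. The other summands have $\Lambda\le2$. Lemmas 4.3 and 4.4(a) give $R\le Cm$ for $G'$ and $P$. For $W$ we have $W\succeq I$, $S\succeq I/2$ and $\|B\|\le k+1$, so $R\le2(k+1)^2\le Cm$. Apply Theorem 3.1.

(b) The serial skew part for $G'$ is

$$A(G')=A(Y)\otimes Q+\operatorname{diag}(Y)\otimes A(Q).$$

Take $a=u\otimes\mathbf 1$ and $b=v\otimes\mathbf 1$, so that $\|a\|_{G'}^2=\|b\|_{G'}^2=m$. Since $\mathbf 1^TA(Q)\mathbf 1=0$ and $\mathbf 1^TQ\mathbf 1\ge m^2/3$,

$$|a^TA(G')b|\ge\alpha\|a\|_{G'}\|b\|_{G'},\qquad\alpha=(m\ln p)/30.$$

Our assumption on $m$ ensures that $m\ge180\lceil\log_2(mp)\rceil$. So for every $\omega\ge1/\ln p$, Lemma 4.2 gives an eigenvalue $\mu$ with

$$|\mu|\le\frac{60}{m\ln p},\qquad0<\operatorname{Re}\mu\le\frac3\omega|\mu|^2.$$

We distinguish three cases.

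(i) Let $\omega\ge\frac12$. Then $\operatorname{Re}\mu/|\mu|\le360/(m\ln p)$. Apply Lemma 4.1(a).

(ii) Let $1/\ln p\le\omega<\frac12$. Identify a pair of error vectors $(e',e'')$ in the two copies of $G'$ with the complex vector $e'+\sqrt{-1}\,e''$. Then $T$ acts complex linearly, and $\|\cdot\|_M$ becomes the Hermitian norm $\|\cdot\|_{G'}$. The complex line through an eigenvector for $\mu$ is therefore a $\mu$-mode, and $\operatorname{Re}\mu\le10800/(m^2\ln p)$. Lemma 5.2 provides a mode in $W$ with $\mu_2\ge\frac13$. Apply Lemma 4.1(b).

(iii) Let $\omega<1/\ln p$. Lemma 4.4(b) provides a mode in $P$ with $0<\mu_1\le\pi^2\omega/m^2$. Lemma 5.2 provides one in $W$ with $\mu_2\ge\frac13\omega\ln p$. Then $4\mu_1/\mu_2\le12\pi^2/(m^2\ln p)$. Apply Lemma 4.1(b). ∎

**Corollary 5.4.** *(The Largest Gain from Partitioning) Let $p\ge2$ and $m\ge C\ln^2p$. Over all symmetric positive definite $M$ with $p$ consecutive blocks of $m$ variables,*

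$$c\,m\ln p\;\le\;\sup_M\frac{\inf_{0<\omega<2}N_1(\omega)}{\inf_{0<\omega<2}N_p(\omega)}\;\le\;108\,m\lceil\log_2p\rceil.$$

**Proof :** The upper bound is Theorem 3.2(a). For the lower bound, apply Theorem 5.3 with $\lfloor m/3\rfloor$ in place of $m$ and pad with identity summands. ∎

Suppose that the work of an iteration divides evenly among the processors and that communication is free. Then, in the range of Corollary 5.4, the largest speedup in the running time guaranteed by $N_p$ has order $n\log p$, compared with the factor $p$ obtained from dividing the work alone.

Two questions remain. We do not know whether the factor $\log p$ survives when the serial algorithm may reorder the variables. Theorem 4.6 shows that the factor $m$ does. Our lower bounds also leave open serial methods that use a separate relaxation factor for each variable, or that change the ordering or $\omega$ during a run.

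## References

Akaike, H. (1959) On a Successive Transformation of Probability Distribution and its Application to the Analysis of the Optimum Gradient Method, Annals of the Institute of Statistical Mathematics 11, 1–16.

arXiv:2612.49630, A Sharp Convergence Estimate for Successive Subspace Correction Methods for Composite Quadratic Optimization, preprint.

Gustafson, K. (1968) A Min-Max Theorem, Notices of the American Mathematical Society 15, 799.

Kahan, W. (1973) Every $n\times n$ Matrix $Z$ with Real Spectrum Satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$, Proceedings of the American Mathematical Society 39, 235–241.

Kwapień, S. and Pełczyński, A. (1970) The Main Triangle Projection in Matrix Spaces and its Applications, Studia Mathematica 34, 43–68.

Mangasarian, O. L. and De Leone, R. (1986) Parallel Gradient Projection Successive Overrelaxation for Symmetric Linear Complementarity Problems and Linear Programs, Computer Sciences Technical Report #659, University of Wisconsin–Madison.

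Oswald, P. (1994) On the Convergence Rate of SOR: A Worst Case Estimate, Computing 52, 245–255.

Oswald, P. and Zhou, W. (2017) Random Reordering in SOR-Type Methods, Numerische Mathematik 135, 1207–1220; arXiv:1510.04727.

Sun, R. and Ye, Y. (2021) Worst-Case Complexity of Cyclic Coordinate Descent: $O(n^2)$ Gap with Randomized Version, Mathematical Programming 185, 487–520; arXiv:1604.07130.

Thompson, K. M. (1987) A Parallel Asynchronous Successive Overrelaxation Algorithm for Solving the Linear Complementarity Problem, Computer Sciences Technical Report #705, University of Wisconsin–Madison.

Xu, J. and Zikatanov, L. (2002) The Method of Alternating Projections and the Method of Subspace Corrections in Hilbert Space, Journal of the American Mathematical Society 15, 573–597.

Yang, U. M. (2004) On the Use of Relaxation Parameters in Hybrid Smoothers, Numerical Linear Algebra with Applications 11, 155–172.
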